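# A short proof of the probabilistic complexity bound for approximate solutions of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ji and Potra studied the Mizuno–Todd–Ye predictor–corrector algorithm, started at the all-ones pair, on Todd's non-degenerate Gaussian linear programs with $m$ constraints and $n$ variables. They showed that, for $0<\varepsilon\le 1/3$, the expected number of iterations needed to reach an $\varepsilon$-optimal solution is at most $O(\min\{n^{1.5},m\sqrt n\ln n\})+\log_2|\ln\varepsilon|$. We give a short, self-contained proof that involves no conditioning on the optimal basis. An additional argument, not needed for that proof, lowers the first term to $O(\sqrt n\ln n)$.

*Keywords:* Linear programming; Predictor–corrector algorithm; Average complexity; Quadratic convergence

## 1. Introduction

Path-following methods for linear programming reduce the duality gap by a fixed factor in $O(\sqrt n)$ iterations. Near a solution they can be much faster. In particular, Ye et al. [14] and Mehrotra [9] proved that the gap converges quadratically under the predictor–corrector (P–C) algorithm of Mizuno, Todd and Ye [10]. How soon this behavior sets in depends on the data, so it is natural to study it on the random programs of Todd [11].

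Ye [13] put forward an $O(\sqrt n\ln n)$ high-probability iteration bound for such programs. Early expected-value bounds for Todd's non-degenerate model rested on an estimate of Huang and Ye [7], whose proof turned out to be flawed; see [1,8] for the history. Huang [6] supplied a corrected estimate and obtained $O(n^{1.5})$ expected iterations for algorithms with a finite termination procedure. Building on this, Ji and Potra [8] proved that the P–C algorithm itself reaches accuracy $\varepsilon\le1/3$ in at most $O(\min\{n^{1.5},m\sqrt n\ln n\})+\log_2|\ln\varepsilon|$ expected iterations.

The proof in [8] uses a closed formula for the step length, the Güler–Ye lower bound on the iterates [5], and separate estimates for four blocks of the search direction. It leads to two random quantities. The norm of the optimal tableau is handled by estimates from [1] for extremes of $\chi^2$ and normal variables. The smallest positive component of the solution is handled by Huang's analysis of conditional densities.

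Here we prove the same theorem without these ingredients. The point is to estimate only the componentwise product of the primal and dual directions. This product is bounded by a bilinear form in the variables that tend to zero, so no lower bound on the other variables is required. The resulting convergence constant is a single ratio of tableau entries, and a fractional moment of that ratio is bounded by an elementary integral. The only result taken for granted from linear programming is the existence of an optimal basis.

Several ideas come from earlier work. The division into two phases and the use of the optimal tableau follow [8]. Lemma 2.1 is the standard analysis of [10,14] with cruder constants. The Cauchy law for tableau entries goes back to Girko [4]. Estimates taken over all bases appear in [8,12], and the combination of a fractional moment with Jensen's inequality is used, for example, by Cheung and Cucker [2].

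The proof is contained in Sections 2–4. The Appendix improves the first term of the bound to $O(\sqrt n\ln n)$ under the same assumptions. We know of no earlier proof of this improvement.

We write $e$ for a vector of ones of the appropriate length, and $\|\cdot\|$ for the Euclidean norm and its operator norm. For vectors $x,s,u$, the corresponding diagonal matrices are $X,S,U$.

## 2. Todd's model and the P–C algorithm

Let $1\le m<n$ and $d=n-m$. (If $m=n$, the first predictor step below already gives an optimal pair.) Let $A$ be an $m\times n$ matrix with independent standard normal entries. Todd's non-degenerate model is the primal-dual pair

$$\text{(RLP)}\quad \min\{e^Tx:\ x-e\in \operatorname{Ker}A,\ x\ge0\},$$

$$\text{(RLD)}\quad \min\{e^Ts:\ s-e\in \operatorname{Range}A^T,\ s\ge0\}.$$

For a feasible pair $(x,s)$, let $g=x^Ts$ be its gap and put $\mu=g/n$. An optimal pair $(x^*,s^*)$ has gap zero, and $(x-x^*)^T(s-s^*)=0$. Therefore

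$$x^Ts^*+s^Tx^*=g. \tag{1}$$

By the same orthogonality, the terms on the left equal $e^Tx-e^Tx^*$ and $e^Ts-e^Ts^*$. Thus both $x$ and $s$ are $\varepsilon$-optimal once $g\le\varepsilon$.

Let $\mathcal N(\alpha)$ be the set of feasible pairs with $x,s>0$ and $\|Xs-\mu e\|\le\alpha\mu$. The search directions at such a pair solve systems of the form

$$Su+Xv=r,\qquad u\in\operatorname{Ker}A,\qquad v\in\operatorname{Range}A^T. \tag{2}$$

After multiplication by $(XS)^{-1/2}$, this is the decomposition of a vector along a subspace and its orthogonal complement. Hence the solution is unique, and

$$2\|Uv\|\le2\sum_j|u_jv_j|\le\sum_j\Big(\frac{s_j}{x_j}u_j^2+\frac{x_j}{s_j}v_j^2\Big)=\sum_j\frac{r_j^2}{x_js_j}. \tag{3}$$

The P–C algorithm starts at $(e,e)$. Given $(x,s)\in\mathcal N(1/4)$, the *predictor* solves (2) with $r=-Xs$ and moves along $x(\theta)=x+\theta u$, $s(\theta)=s+\theta v$. On this line,

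$$X(\theta)s(\theta)=(1-\theta)Xs+\theta^2Uv,\qquad \mu(\theta)=(1-\theta)\mu. \tag{4}$$

The step length $\hat\theta$ is the largest number in $[0,1]$ such that

$$\|X(\theta)s(\theta)-\mu(\theta)e\|\le\tfrac12\mu(\theta)\qquad\text{for all }0\le\theta\le\hat\theta. \tag{5}$$

No component can vanish while $\theta<1$ and (5) holds. If $\hat\theta=1$, the algorithm stops at an optimal pair, and we regard all later gaps as zero. Otherwise $(\hat x,\hat s)=(x(\hat\theta),s(\hat\theta))$ belongs to $\mathcal N(1/2)$. The *corrector* then solves (2) at $(\hat x,\hat s)$ with $r=\hat\mu e-\hat X\hat s$, where $\hat\mu=\mu(\hat\theta)$. Its solution $(\hat u,\hat v)$ gives the next iterate $(x^+,s^+)=(\hat x+\hat u,\hat s+\hat v)$, whose gap we call $g^+$.

**Lemma 2.1.** *Let $(x,s)\in\mathcal N(1/4)$ have predictor direction $(u,v)$. Then the next iterate is optimal or belongs to $\mathcal N(1/4)$, and*

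$$g^+\le4n\|Uv\|,\qquad g^+\le\Big(1-\frac1{2\sqrt n}\Big)g.$$

**Proof.** We may assume $\hat\theta<1$. In the corrector system, $\|r\|\le\hat\mu/2$ and $\hat x_j\hat s_j\ge\hat\mu/2$, so (3) gives $\|\hat U\hat v\|\le\hat\mu/4$. For $0\le t\le1$,

$$(\hat x_j+t\hat u_j)(\hat s_j+t\hat v_j)=(1-t)\hat x_j\hat s_j+t\hat\mu+t^2\hat u_j\hat v_j\ge\hat\mu/4.$$

Hence $x^+,s^+>0$. Taking $t=1$ and using $\hat u^T\hat v=0$, we get $g^+=n\hat\mu$ and $(x^+,s^+)\in\mathcal N(1/4)$.

By maximality, (5) is an equality at $\hat\theta$. Thus (4) yields $\hat\mu/2\le\hat\mu/4+\hat\theta^2\|Uv\|$, that is,

$$g^+=(1-\hat\theta)g\le4n\hat\theta^2\|Uv\|.$$

This proves the first inequality. Since $\|Uv\|\le g/2$ by (3), it also gives $1-\hat\theta\le2n\hat\theta^2$. So either $\hat\theta\ge1/2$ or $2n\hat\theta^2\ge1/2$, and in both cases $\hat\theta\ge1/(2\sqrt n)$. □

## 3. Two technical results

Let $\beta\subset\{1,\dots,n\}$ have $m$ elements, let $\nu$ be its complement, and let $B$ and $N$ be the corresponding column submatrices of $A$. Almost surely $B$ is invertible. The tableau $H=B^{-1}N$ has rows indexed by $\beta$ and columns indexed by $\nu$. The basic solutions of RLP and RLD associated with $\beta$, which need not be non-negative, are

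$$\bar x_\beta=e+He,\quad \bar x_\nu=0,\qquad \bar s_\beta=0,\quad \bar s_\nu=e-H^Te. \tag{6}$$

Define

$$\kappa_\beta=\max_{i\in\beta,\ j\in\nu}\Big|\frac{H_{ij}}{\bar x_i\bar s_j}\Big|.$$

Its reciprocal is the smallest absolute change in the objective caused by one pivot from $\beta$, feasible or not.

**Lemma 3.1.** *For each fixed $\beta$, all components of $\bar x_\beta$ and $\bar s_\nu$ are almost surely non-zero, and $E[\kappa_\beta^{1/6}]\le3md$.*

**Proof.** Choose a unit vector $h$ that is orthogonal to the last $m-1$ columns of $B$ and depends only on them. Let $b_1$ and $n_1$ be the first columns of $B$ and $N$. Since $BH=N$, the upper left entry of $H$ is $h^Tn_1/h^Tb_1$. This is a ratio of independent standard normal variables, so both it and its reciprocal are standard Cauchy.

For fixed orthogonal matrices $O_1,O_2$, the matrix $O_1^THO_2=(BO_1)^{-1}(NO_2)$ has the same law as $H$. Hence $p^THq$ is standard Cauchy for all fixed unit vectors $p,q$. By (6), $\bar x_i-1$ and $\bar s_j-1$ are Cauchy with scales $\sqrt d$ and $\sqrt m$.

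Consequently, each of $Y_1=1/H_{ij}$, $Y_2=\bar x_i$ and $Y_3=\bar s_j$ has a density bounded by $1/\pi$. Each is therefore almost surely non-zero, and

$$E\big[|Y_k|^{-1/2}\big]\le1+\frac1\pi\int_{-1}^1|y|^{-1/2}\,dy<3. \tag{7}$$

The arithmetic-geometric mean inequality gives $|Y_1Y_2Y_3|^{-1/6}\le\frac13\sum_k|Y_k|^{-1/2}$. Take expectations and sum over the $md$ pairs $(i,j)$. □

The problem RLP is feasible and bounded below, and $A$ almost surely has rank $m$. Hence there is an optimal basis, that is, a set $\beta$ for which (6) is non-negative. Take the lexicographically first one, denote its basic solutions by $(x^*,s^*)$, and put $\kappa=\kappa_\beta$. By Lemma 3.1, $\kappa$ is almost surely well defined and finite.

**Lemma 3.2.** *Almost surely, every iteration of the P–C algorithm satisfies $g^+\le4n^2\kappa g^2$.*

**Proof.** For the predictor, the right side of (3) equals $g$. Since $x_js_j\ge g/(2n)$, it follows that

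$$|u_j|\le\sqrt{2n}\,x_j,\qquad |v_j|\le\sqrt{2n}\,s_j\qquad\text{for all }j.$$

Let $H$ be the tableau of the optimal basis, so that $|H_{ij}|\le\kappa x_i^*s_j^*$. The conditions $u\in\operatorname{Ker}A$ and $v\in\operatorname{Range}A^T$ say that $u_\beta=-Hu_\nu$ and $v_\nu=H^Tv_\beta$. Therefore

$$
\begin{aligned}
\|Uv\|&\le\sum_{i\in\beta}|u_iv_i|+\sum_{j\in\nu}|u_jv_j|
\le2\sum_{i\in\beta,\ j\in\nu}|v_i|\,|H_{ij}|\,|u_j|\\
&\le4n\kappa\,(s^Tx^*)(x^Ts^*)\le n\kappa g^2.
\end{aligned}
$$

The last step holds because the two factors in parentheses sum to $g$, by (1). Now apply the first inequality of Lemma 2.1. □

## 4. The expected number of iterations

Let $0<\varepsilon\le1/3$, as in [8]. Write $g_k$ for the gap after $k$ iterations and $K$ for the first $k$ with $g_k\le\varepsilon$. Put $\Gamma=4n^2(1+\kappa)$. Since $g_0=n$, Lemmas 2.1 and 3.2 give

$$g_k\le n\exp\Big(-\frac{k}{2\sqrt n}\Big),\qquad \Gamma g_{k+1}\le(\Gamma g_k)^2.$$

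By the first inequality, $\Gamma g_k\le1/3$ for $k=\lceil2\sqrt n\ln(3n\Gamma)\rceil$. By the second, $l$ further iterations bring the gap to at most $3^{-2^l}$, which is at most $\varepsilon$ for $l=\lceil\log_2|\ln\varepsilon|\rceil$. Hence

$$K\le2\sqrt n\,\big(\ln(12n^3)+\ln(1+\kappa)\big)+2+\log_2|\ln\varepsilon|. \tag{8}$$

Whichever basis is optimal, $(1+\kappa)^{1/6}\le1+\sum_\beta\kappa_\beta^{1/6}$, where the sum runs over all $m$-element sets. Jensen's inequality and Lemma 3.1 now give

$$E[\ln(1+\kappa)]\le6\ln\Big(1+3md\binom nm\Big)=O(\min\{n,\,m\ln n\}), \tag{9}$$

because $md\le n^2$ and $\binom nm\le\min\{2^n,n^m\}$. Taking expectations in (8) completes the proof of the theorem.

**Theorem 4.1** (Ji and Potra [8]). *Let $0<\varepsilon\le1/3$. Started at $(e,e)$, the P–C algorithm finds $\varepsilon$-optimal solutions of RLP and RLD within $K$ iterations, where*

$$E[K]\le O(\min\{n^{1.5},\,m\sqrt n\ln n\})+\log_2|\ln\varepsilon|.$$

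*The implied constant is independent of $m$, $n$ and $\varepsilon$.*

Note that Lemma 3.1 requires no independence among $H_{ij}$, $\bar x_i$ and $\bar s_j$. Note also that the number of bases enters only through (9). Any better estimate of $E[\ln(1+\kappa)]$ can therefore be inserted directly into (8).

## Appendix

Nothing above depends on this appendix. Its purpose is to replace the right side of (9) by $14\ln n$. When the right-hand side and the costs are also independent Gaussians, conditioning on the optimal basis can be handled by changing the signs of columns [2]. That argument does not apply to the present model, where the vector $e$ is fixed. We use instead the density of $H$. This density and its block factorization are classical facts about the matrix $t$ distribution [3], and we derive both below.

Almost surely the optimal basis is unique. Indeed, if $\beta$ and $\beta'$ are both optimal, then (1) gives $\bar x^T\bar s'=0$, and Lemma 3.1 forces $\beta\subseteq\beta'$. Fix $\beta=\{1,\dots,m\}$ and let $\Omega$ be the event that it is optimal. By symmetry among the columns, $\Pr(\Omega)=1/\binom nm$, and $\kappa$ has the law of $\kappa_\beta$ given $\Omega$.

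Let $\xi=\xi(H)$ be the smallest component of

$$z=\bar x+\bar s=(e+He,\ e-H^Te).$$

Then $\Omega=\{\xi\ge0\}$. Also $e^Tz=n$, so $\xi\le1$. On $\Omega$ we thus have $1+\kappa_\beta\le(1+\|H\|)/\xi^2$, and

$$E[\ln(1+\kappa)]\le2E[-\ln\xi\mid\Omega]+E[\ln(1+\|H\|)\mid\Omega]. \tag{10}$$

The substitution $N=BH$ shows that $H$ has density

$$f(H)\propto\int|\det B|^d\exp\big(-\tfrac12\operatorname{tr}(B(I+HH^T)B^T)\big)\,dB\propto\det(I+HH^T)^{-n/2}. \tag{11}$$

The second relation follows on substituting $B=B'(I+HH^T)^{-1/2}$.

To estimate $\xi$, we use the familiar device of shrinking a convex set. Let $\mathcal C=\{H:\xi(H)\ge0\}$ and $0<t<1$. Since $\xi((1-t)H)=t+(1-t)\xi(H)$, the set $\{H:\xi(H)\ge t\}$ equals $(1-t)\mathcal C$. By (11), $f((1-t)H)\ge f(H)$. Therefore

$$\Pr(\xi\ge t)=(1-t)^{md}\int_{\mathcal C}f((1-t)H)\,dH\ge(1-mdt)\Pr(\Omega).$$

Thus $\Pr(\xi<t\mid\Omega)\le mdt$. As $md\le n^2/4$, we obtain

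$$E[-\ln\xi\mid\Omega]\le\int_0^\infty\min\{1,\,md\exp(-y)\}\,dy=1+\ln(md)\le2\ln n. \tag{12}$$

To estimate $\|H\|$, fix orthogonal matrices $O_1,O_2$ with first columns $e/\sqrt m$ and $e/\sqrt d$, and write

$$G=O_1^THO_2=\begin{pmatrix}a&b^T\\ c&M\end{pmatrix},\qquad a\in\mathbf R.$$

The matrix $G$ has density $f$ and norm $\|H\|$. Its first column and first row determine $He$ and $H^Te$, so $\Omega$ depends only on $(a,b,c)$. On $\Omega$ we have $z\ge0$ and $e^Tz=n$, whence

$$a^2+\|b\|^2+\|c\|^2\le\|He\|^2+\|H^Te\|^2=\|z-e\|^2\le n^2-n. \tag{13}$$

If $m=1$ or $d=1$, this gives $\|H\|\le n$ on $\Omega$, so the last term of (10) is at most $10\ln n$. We show that the same bound holds when $m,d\ge2$. Set

$$P=I+\frac{cc^T}{1+a^2},\qquad Q=I+\frac{bb^T}{1+a^2},\qquad W=M-\frac{a\,cb^T}{1+a^2},\qquad Z=P^{-1/2}WQ^{-1/2}.$$

Taking the Schur complement of the principal submatrix $\left(\begin{smallmatrix}1&a\\-a&1\end{smallmatrix}\right)$, we find

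$$
\begin{aligned}
\det(I+GG^T)&=\det\begin{pmatrix}I&G\\-G^T&I\end{pmatrix}
=(1+a^2)\det\begin{pmatrix}P&W\\-W^T&Q\end{pmatrix}\\
&=(1+a^2)\det P\,\det Q\,\det(I+ZZ^T).
\end{aligned}
$$

The Jacobian of the affine map $Z\mapsto M$ depends only on $(a,b,c)$. By (11), the joint density of $(a,b,c)$ and $Z$ therefore factors. Hence $Z$ is independent of $\Omega$.

The eigenvalues of $P$ and $Q$ are at least one, so $\|Z\|\le\|W\|\le\|H\|+\|H\|^2$. Thus we always have

$$1+\|Z\|\le(1+\|H\|)^2.$$

On $\Omega$, (13) gives $\|P\|,\|Q\|\le n^2$, $\|M-W\|\le n^2/4$ and $\|G\|\le n+\|M\|$. On that event, therefore,

$$1+\|H\|\le1+n+n^2/4+n^2\|Z\|\le n^2(1+\|Z\|).$$

These two comparisons and the independence of $Z$ and $\Omega$ yield

$$
\begin{aligned}
E[\ln(1+\|H\|)\mid\Omega]&\le2\ln n+E[\ln(1+\|Z\|)]\\
&\le2\ln n+2E[\ln(1+\|H\|)]\\
&\le2\ln n+4\ln(1+3md)\le10\ln n.
\end{aligned}\tag{14}
$$

In the third inequality we used $(1+\|H\|)^{1/2}\le1+\sum_{i,j}|H_{ij}|^{1/2}$, Jensen's inequality, and (7) for $Y_1$. Combining (10), (12) and (14) with (8), we arrive at the following refinement.

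**Proposition A.1.** *For the model of Section 2, $E[\ln(1+\kappa)]\le14\ln n$. Consequently, under the assumptions of Theorem 4.1,*

$$E[K]\le34\sqrt n\ln n+5\sqrt n+2+\log_2|\ln\varepsilon|.$$
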